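# Sharp Distribution-Free Risk Bounds for Convex Co-Embedding with Predictive Side Information

Claude

*Autonomous unpublished manuscript*

## Abstract

Convex co-embedding (Guo 2017) completes a matrix by coupling a nuclear norm constraint with a linear predictor on side information. Its distribution-free risk bound, like later bounds for inductive matrix completion, has a complexity term of order $m^{-1/2}$ in the sample size $m$. We determine the correct order of this term, up to universal constants, for every feature matrix, nuclear norm radius and trade-off parameter. The new term contains no logarithms. Even in the worst case, it is at most a constant times the $4/3$ power of the best earlier dimension-dependent term. We also show that the clipped co-embedding solution is minimax optimal, with no boundedness assumption on the feasible set. This identifies how predictive the side information must be for a nearly linear sample complexity.

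## Introduction

In distribution-free matrix completion, $m$ entries of an $N\times L$ matrix are drawn from an unknown distribution, and predictions are scored under the same distribution. Row features should make this task easier. Guo (2017) incorporated them through a convex co-embedding program with squared loss and nuclear norm radius $\tau$. Theorem 1 of that paper bounds the expected risk of an optimal solution by its empirical risk, a confidence term, and a complexity term of order

$$
\tau\kappa\sqrt{\frac{\log 2d_{\max}}{m}}+\min\left\{\tau\sqrt{\frac{\log 2n_{\max}}{m}},\ \Big(\frac{\tau\sqrt{n_{\max}}}{m}\Big)^{1/2}\right\}. \tag{1}
$$

Here $\kappa$ bounds the norms of the augmented features, $n_{\max}=\max(2N,L)$, $d_{\max}=\max(d+N,L)$, and $d$ is the feature dimension. The features enter (1) only through their norms and dimension. For a dense square matrix $\tau$ is at least of order $N$, so (1) asks for more samples than the matrix has entries.

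In this paper we replace (1) by an explicit quantity $\varepsilon_m$ and prove matching lower bounds. In the setting of (1),

$$
\varepsilon_m\le\min\left\{\frac{\tau\kappa}{\sqrt m},\ \Big(\frac{\tau\kappa\sqrt{n_{\max}}}{m}\Big)^{2/3},\ \frac{2NL}{m}\right\},
$$

and $\varepsilon_m$ can be much smaller for particular features. Guo's theorem concerns a relaxation in which the consistency term of the objective is subsampled. We cover both that relaxation and the original program.

Theorem 1 gives the improved bound, together with an oracle inequality with leading constant one. Theorem 2 bounds the excess risk without assuming bounded predictions. Theorem 3 shows that $\varepsilon_m$ is the right order for each fixed feature matrix. Corollary 1 gives the minimax risk as a function of the part of the target that the features leave unexplained.

## Related Work

**Matrix Completion.** Without side information, Shamir and Shalev-Shwartz (2014) obtained a distribution-free complexity term of order $(\tau\sqrt{\max(N,L)}/m)^{1/2}$. Chiang, Hsieh, and Dhillon (2015) treated noisy features, and (1) follows the form of their bound. The closest later work is that of Ledent et al. (2021). For $p$-dimensional row features of norm at most $\kappa$, their term is $(\tau\kappa\sqrt{\max(p,L)}/m)^{1/2}$ up to logarithms. These bounds hold uniformly over the feasible set, for bounded Lipschitz losses. Ours, like Guo's statement, concerns the optimal solution under the squared loss.

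For that loss, Gaïffas and Lecué (2011) proved oracle inequalities with remainder $\tau/\sqrt m$ up to logarithms, and they allow an additional quadratic penalty. Faster rates are known under conditions on the sampling distribution (Koltchinskii, Lounici, and Tsybakov 2011; Klopp 2014). Recent work on inexact side information also uses specified observation models (Agarwal, Choi, and Yuan 2026; Yang and Ma 2026).

Our separation of heavily and lightly sampled directions descends from Shamir and Shalev-Shwartz (2014) and Ledent et al. (2021). Hard instances supported on a submatrix appear in Salakhutdinov and Srebro (2010) and Hazan, Kale, and Shalev-Shwartz (2012).

**Least Squares under Arbitrary Designs.** We use the offset symmetrization of Liang, Rakhlin, and Sridharan (2015), whose exponential tails were studied by Kanade, Rebeschini, and Vaškevičius (2024). The exponent $2/3$ is the usual one for classes with entropy of order $1/\epsilon$ (Rakhlin, Sridharan, and Tsybakov 2017). Our rate function is a matrix counterpart of the Kolmogorov width formulas for ellipsoids (Wei, Fang, and Wainwright 2020).

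Clipped linear least squares was analyzed through leverage scores by Mourtada, Vaškevičius, and Zhivotovskiy (2021). Proposition 4 builds on the exchangeability argument for leverage scores used there and in Cohen et al. (2015).

## Approach

**Notation.** We write $\|\cdot\|_{tr}$, $\|\cdot\|_F$ and $\|\cdot\|_{sp}$ for the nuclear, Frobenius and spectral norms, and $\|\cdot\|$ for the Euclidean norm. The $t$-th largest eigenvalue is $\lambda_t$. Let $[n]=\{1,\dots,n\}$, $\mathcal B_\tau=\{M:\|M\|_{tr}\le\tau\}$ and $H=I_N-\frac1N\mathbf 1\mathbf 1^\top$. The vector $\xi$ is standard Gaussian, and $\sigma$ has independent uniform signs. The letters $c,C$ denote positive universal constants, and $\asymp$ means equality up to such constants.

### Co-Embedding as Penalized Least Squares

Fix $\tau>0$, a matrix $\Lambda\in\mathbb R^{n\times p}$, and a matrix $G$ with $p$ columns. For $M\in\mathbb R^{p\times L}$ and a cell $x=(i,j)$, put $f_M(x)=(\Lambda M)_{ij}$.

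The observations $(x_a,y_a)$, $a\in[m]$, are i.i.d. from an arbitrary distribution $P$ on $([n]\times[L])\times[-1,1]$. This includes a fixed label matrix, where $y=Y_{ij}$. Let

$$
R(f)=\mathbb E(f(x)-y)^2,\qquad \widehat R(f)=\frac1m\sum_a(f(x_a)-y_a)^2,\qquad \|f\|_P^2=\mathbb Ef(x)^2,
$$

and let $\mu(x)=\mathbb E[y\mid x]$. We study the problem

$$
\min_{M\in\mathcal B_\tau}\ \widehat J(M)=\widehat R(f_M)+\frac1m\|GM\|_F^2 . \tag{2}
$$

A minimizer, selected as a function of the sample, is denoted by $\widehat M$, and $\hat f=f_{\widehat M}$.

Let $X\in\mathbb R^{N\times d}$ be the centered feature matrix, called $\tilde X$ by Guo. Let $M$ stack a weight matrix $W\in\mathbb R^{d\times L}$ above the completed matrix $Z\in\mathbb R^{N\times L}$. After the bias is eliminated, problem (11) of Guo (2017) minimizes

$$\|H(XW-Z)\|_F^2+\rho\sum_a(Z_{x_a}-y_a)^2$$

over $\mathcal B_\tau$, where repeated draws count with multiplicity. Dividing by $\rho m$ gives (2) with

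$$
\Lambda=[\,0,\ I_N\,],\qquad G=\rho^{-1/2}[\,X,\ -H\,]. \tag{3}
$$

The relaxation in Guo's Theorem 1 also samples the entries of $H(XW-Z)$, with target zero. Up to the scale of the labels, it is (2) with

$$
\Lambda=\begin{bmatrix}X&-H\\0&\sqrt\rho\, I_N\end{bmatrix},\qquad G=0. \tag{4}
$$

The rows in (4) have norm at most $\kappa=\max\big(\sqrt\rho,\max_i\sqrt{\|X_i\|^2+1}\big)$.

### The Rate Function

For a positive semidefinite $K\in\mathbb R^{n\times n}$ and $k\ge1$, define

$$
\omega_k(K)=\max_\pi\ \sum_{t\ge k}\lambda_t\big(\operatorname{diag}(\pi)^{1/2}K\operatorname{diag}(\pi)^{1/2}\big),
$$

where $\pi$ ranges over probability vectors. If $K=FF^\top$, the objective is a sum of the smallest eigenvalues of $F^\top\operatorname{diag}(\pi)F$. Computing $\omega_k$ is therefore a concave maximization.

The map $\omega_k$ is homogeneous and monotone in the semidefinite order, and it vanishes when $k>\operatorname{rank}K$. A sum of smallest eigenvalues is a minimum of traces of compressions, so also

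$$\omega_k(K+K')\le\omega_k(K)+\max_iK'_{ii}.$$

For $k\ge1$ and $l\in[L]$, put

$$
s_{kl}=\frac{kl\min(k,l)}{\tau^2},\qquad K(s)=\Lambda(G^\top G+sI)^{-1}\Lambda^\top,\qquad \alpha_{kl}=\omega_k(K(s_{kl})).
$$

The rate function of problem (2) is

$$
\boxed{\ \varepsilon_m=\max_{k\in[n],\,l\in[L]}\min\Big\{1,\ \frac{kl}{m},\ \alpha_{kl}\Big\}.\ } \tag{5}
$$

Informally, $\sqrt{\alpha_{kl}}$ is the amplitude at which the model can fit arbitrary signs on a block of about $k$ rows and $l$ columns.

To evaluate (5), let $\Psi=\frac1N\mathbf 1\mathbf 1^\top+XX^\top(I+XX^\top)^{-1}$, the ridge hat matrix with an intercept. Define

$$
\varepsilon_m^X=\max_{k\in[N],\,l\in[L]}\min\Big\{1,\frac{kl}m,\frac{\omega_k(\Psi)}{s_{kl}}\Big\},
$$

$$
\varphi_m(t,n)=\min\Big\{1,\ \frac t{\sqrt m},\ \Big(\frac{t\sqrt{\max(n,L)}}m\Big)^{2/3},\ \frac{nL}m\Big\}.
$$

**Proposition 1** *(a) If the rows of $\Lambda$ have norm at most $\kappa$, then $\varepsilon_m\le\varphi_m(\tau\kappa,\operatorname{rank}\Lambda)$.*

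*(b) For the co-embedding problem (3) with $m\tau^2\ge1$,*

$$
\max\Big\{\varepsilon^X_m,\ \tfrac18\min\{\rho,\varphi_m(\tau,N)\}\Big\}\le\varepsilon_m\le\varepsilon^X_m+\min\{\rho,\varphi_m(\tau,N)\}.
$$

*Proof:* Write $\varphi=\varphi_m(t,n)$ and $n_+=\max(n,L)$. We first show that

$$
\tfrac12\varphi\le\max_{k\le n,\,l\le L}\min\Big\{1,\frac{kl}m,\frac{t^2}{kl\min(k,l)}\Big\}\le\varphi, \tag{6}
$$

where the left inequality assumes $mt^2\ge1$.

With $q=kl\le nL$, we have $\min(k,l)\ge\max(1,q/n_+)$. The right inequality then follows from

$$\min(q/m,\,t^2/q)\le t/\sqrt m,\qquad \min(q/m,\,t^2n_+/q^2)\le(t^2n_+/m^2)^{1/3}.$$

For the left inequality, put $q=m\varphi\in[1,nL]$. Use a block with sides $1$ and $\lfloor q\rfloor$ if $q\le n_+$, and with sides $\lfloor q/n_+\rfloor$ and $n_+$ otherwise. Its area lies in $[q/2,q]$. The third term in (6) is at least $t^2/q\ge\varphi$ in the first case, and at least $t^2n_+/q^2\ge\varphi$ in the second.

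(a) We have $K(s)\preceq\Lambda\Lambda^\top/s$. Hence $\alpha_{kl}\le\kappa^2/s_{kl}$, and $\alpha_{kl}=0$ for $k>\operatorname{rank}\Lambda$. Now apply (6).

(b) Taking a Schur complement gives

$$
z^\top K(s)^{-1}z=\min_w\Big\{\frac{\|Xw-Hz\|^2}{\rho}+s\|w\|^2+s\|z\|^2\Big\}=s\,z^\top\big[I+H(XX^\top+s\rho I)^{-1}H\big]z .
$$

Let $\chi(u)=u/(1+u)$. The eigenvalue of $K(s)$ on $\mathbf 1$ is $1/s$. On an eigenvector of $XX^\top$ that is orthogonal to $\mathbf 1$ and has eigenvalue $u$, it is $\chi(u+s\rho)/s$. The function $\chi$ is increasing and subadditive. With $\theta=\chi(s\rho)/s$, this gives

$$
\Psi/s\preceq K(s),\qquad \theta I\preceq K(s)\preceq\Psi/s+\theta I,\qquad \tfrac12\min(\rho,1/s)\le\theta\le\min(\rho,1/s).
$$

These inequalities and (6) yield the upper bound, as well as $\varepsilon_m\ge\varepsilon_m^X$.

Finally, let $(k,l)$ attain the maximum in (6) for $(t,n)=(\tau,N)$, and put $k'=\lceil k/2\rceil$. Uniform $\pi$ gives $\omega_{k'}(I_N)\ge1/2$, so $\alpha_{k'l}\ge\frac14\min(\rho,1/s_{kl})$. Using $(k',l)$ in (5) gives the remaining lower bound. ■

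## Theoretical Analysis

We use the following published results. For (T1), (T3) and (T4), see Boucheron, Lugosi, and Massart (2013).

- **(T1) Gaussian concentration.** If $h$ is $\lambda$-Lipschitz, then $\bar h=h(\xi)-\mathbb Eh(\xi)$ satisfies $\mathbb Ee^{t\bar h}\le e^{t^2\lambda^2/2}$ for all real $t$. Consequently $\mathbb Ee^{\bar h^2/(4\lambda^2)}\le\sqrt2$.
- **(T2) Contraction** (Ledoux and Talagrand 1991, proof of Theorem 4.12). Let $\Phi$ be convex and nondecreasing, and let each $\psi_a$ be $\lambda$-Lipschitz with $\psi_a(0)=0$. For any bounded set of pairs $(v,b)$,
$$\mathbb E\,\Phi\Big(\sup_{(v,b)}\Big[\sum_a\sigma_a\psi_a(v_a)+b\Big]\Big)\le\mathbb E\,\Phi\Big(\sup_{(v,b)}\big[\lambda\langle\sigma,v\rangle+b\big]\Big).$$
- **(T3) Sudakov's inequality.** A bounded set $\mathcal T$ has a $u$-net of size at most $\exp\big(C(\mathbb E\sup_{v\in\mathcal T}\langle\xi,v\rangle)^2/u^2\big)$.
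- **(T4) Concentration for signs.** If $\|v\|^2\le t$ on $\mathcal T$, then $\sup_{v\in\mathcal T}\langle\sigma,v\rangle$ exceeds its mean by more than $u$ with probability at most $e^{-u^2/(8t)}$.
- **(T5) Restricted invertibility** (Spielman and Srivastava 2012, Theorem 2 with $\epsilon=1/2$). A nonzero matrix $F$ with $r$ rows has $\lfloor\|F\|_F^2/(4\|F\|_{sp}^2)\rfloor$ rows whose Gram matrix is at least $\frac{\|F\|_F^2}{4r}I$.

### The Risk Bound

Fix at most $m$ cells $x_a$, with repetitions allowed. Write

$$g_\Delta=(f_\Delta(x_a))_a,\qquad \nu(\Delta)^2=\|g_\Delta\|^2+\|G\Delta\|_F^2.$$

The main step is the following decomposition. It avoids logarithms by treating each column at its own scale $s_{kl}$.

**Proposition 2** *Let $D\ge\max(1,m\varepsilon_m)$. There are an orthogonal projection $\Pi$ of rank at most $4D$ and nonnegative functions $U_1,U_2$ of $\xi$, with $\mathbb EU_1^2\le D$ and $\mathbb EU_2\le12D$, such that for all $\Delta$,*

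$$
\langle\xi,(I-\Pi)g_\Delta\rangle\le U_1\|G\Delta\|_F+U_2\|\Delta\|_{tr}/\tau .
$$

*Proof:* If $D\ge m$, take $\Pi=I$. Otherwise $\varepsilon_m<1$, and (5) shows that $\alpha_{kl}\le D/m$ whenever $kl>D$.

Suppose that column $j$ contains $m_j$ of the cells. Let $\Lambda^{(j)}$ list the corresponding rows of $\Lambda$, and let $\xi_j$ be the corresponding part of $\xi$. Let $\Delta_j$ be column $j$ of $\Delta$. Put $D_j=m_jD/m$, so that $\sum_jD_j\le D$, and put

$$B_j(s)=\Lambda^{(j)}(G^\top G+sI)^{-1/2}.$$

Taking $\pi$ to be the empirical row distribution within column $j$ gives

$$
\sum_{t\ge k}\lambda_t\big(B_j(s_{kl})B_j(s_{kl})^\top\big)\le D_j\qquad\text{whenever }kl>D. \tag{7}
$$

*Case $D<L$.* Take $k=1$ and $l=\lfloor D\rfloor+1$, so that $s=s_{1l}\le2D/\tau^2$. Put $\Pi=0$ and $U_1^2=\sum_j\|B_j(s)^\top\xi_j\|^2$. Then $\mathbb EU_1^2\le D$ by (7). The Cauchy–Schwarz inequality gives

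$$\langle\xi,g_\Delta\rangle\le U_1\big(\|G\Delta\|_F^2+s\|\Delta\|_F^2\big)^{1/2}.$$

So $U_2=\sqrt{2D}\,U_1$ suffices.

*Case $D\ge L$.* Let $l_j=L$ if $D_j\le L$, and let $l_j=\min(L,\lfloor D/D_j\rfloor)$ otherwise. Put $k_j=\lfloor D/l_j\rfloor+1$ and $s_j=s_{k_jl_j}$. Then

$$D<k_jl_j\le2D,\qquad k_j-1\le D/L+2D_j.$$

If $D_j\le L$, then $\tau^2s_j\le k_j^2L\le4D^2/L$. Otherwise $\tau^2s_j\le k_jl_j^2\le2D^2/D_j$. In both cases

$$
\tau^2s_j\le\frac{4D^2}{\max(L,D_j)}. \tag{8}
$$

Let $\Pi_j$ project onto those left singular vectors of $B_j(s_j)$ that have index less than $k_j$ or singular value greater than $1$. By (7), its rank is at most $k_j-1+D_j\le D/L+3D_j$. Thus $\Pi=\bigoplus_j\Pi_j$ has rank at most $4D$. The matrices $T_j=(I-\Pi_j)B_j(s_j)$ satisfy $\|T_j\|_F^2\le D_j$ and $\|T_j\|_{sp}\le1$.

With $A_j=G^\top G+s_jI$, we have $(I-\Pi_j)\Lambda^{(j)}=T_jA_j^{-1/2}(G^\top G+s_jI)$. Therefore

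$$
\langle\xi,(I-\Pi)g_\Delta\rangle=\sum_j\big\langle GA_j^{-1/2}T_j^\top\xi_j,\ G\Delta_j\big\rangle+\langle\Xi,\Delta\rangle,
$$

where column $j$ of $\Xi$ is $S_j\xi_j$, with $S_j=s_jA_j^{-1/2}T_j^\top$. Since $\|GA_j^{-1/2}\|_{sp}\le1$, we may take $U_1^2=\sum_j\|T_j^\top\xi_j\|^2$ and $U_2=\tau\|\Xi\|_{sp}$. Clearly $\mathbb EU_1^2\le D$.

By (8), $\tau\|S_j\|_F\le2D$ and $\tau\|S_j\|_{sp}\le2D/\sqrt L$. So for each unit $v\in\mathbb R^L$, the function $\tau\|\Xi v\|$ has mean at most $2D$ and is $2D/\sqrt L$-Lipschitz in $\xi$. Take a $\frac12$-net of the unit sphere with at most $5^L$ points. Then (T1) gives

$$
\mathbb EU_2\le2\Big(2D+\frac{2D}{\sqrt L}\sqrt{2L\log5}\Big)\le12D. \qquad ■
$$

**Proposition 3** *Let $D\ge\max(1,m\varepsilon_m)$, and define*

$$F(\zeta)=\max_{\Delta\in\mathcal B_{2\tau}}\big[\langle\zeta,g_\Delta\rangle-\tfrac14\nu(\Delta)^2\big].$$

*If the coordinates of $\zeta$ are independent, centered and in $[-7,7]$, then $\mathbb Ee^{cF(\zeta)}\le e^{CD}$.*

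*Proof:* The function $e^{cF}$ is convex. By Jensen's inequality, its mean does not decrease when we replace $\zeta$ by $7\sigma$, and then by $\beta\xi$ with $\beta=7\sqrt{\pi/2}$. On $\mathcal B_{2\tau}$, Proposition 2 gives

$$\langle\xi,g_\Delta\rangle\le(\|\Pi\xi\|^2+U_1^2)^{1/2}\nu(\Delta)+2U_2.$$

Hence $F(\beta\xi)\le\beta^2(\|\Pi\xi\|^2+U_1^2)+2\beta U_2$, and so $\mathbb EF(\beta\xi)\le CD$.

Let $\Delta$ attain $F(\zeta)$. Shrinking $\Delta$ cannot increase the objective, so $\langle\zeta,g_\Delta\rangle\ge\nu(\Delta)^2/2$. It follows that $\|g_\Delta\|\le2\sqrt{F(\zeta)}$, and thus

$$F(\zeta)-F(\zeta')\le2\sqrt{F(\zeta)}\,\|\zeta-\zeta'\|.$$

This shows that $\sqrt F$ is $2$-Lipschitz. The claim follows from (T1) and $F\le2\mathbb EF+2(\sqrt F-\mathbb E\sqrt F)^2$. ■

Guo's theorem assumes that the arguments of the loss are bounded. We express this by optimizing over a set $\mathcal C$ on which the predictions are bounded. It may be $\mathcal B_\tau$ itself, when the assumption holds on the whole ball, or the intersection of $\mathcal B_\tau$ with a box constraint. The largest admissible set is

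$$\mathcal C_P=\{M\in\mathcal B_\tau:\ |f_M(x)|\le1\text{ almost surely}\}.$$

**Theorem 1** *Let $\mathcal C\subseteq\mathcal C_P$ be a fixed nonempty closed convex set, and let $\widehat M$ minimize $\widehat J$ over $\mathcal C$. With probability at least $1-\delta$,*

$$
R(\hat f)\le\widehat R(\hat f)+4\sqrt{\frac{\log\frac2\delta}{2m}}+C\Big(\varepsilon_m+\frac{\log\frac2\delta}m\Big)
$$

*and*

$$
R(\hat f)\le\min_{M\in\mathcal C}\Big[R(f_M)+\frac{\|GM\|_F^2}m\Big]+C\Big(\varepsilon_m+\frac{\log\frac2\delta}m\Big).
$$

*Moreover, $\mathbb E[R(\hat f)-\widehat R(\hat f)]\le C(\varepsilon_m+1/m)$.*

*Proof:* Let $M_0$ minimize $J(M)=R(f_M)+\|GM\|_F^2/m$ over $\mathcal C$. For $\Delta=M-M_0$ with $M\in\mathcal C$, put

$$
Q(\Delta)=\|f_\Delta\|_P^2+\frac{\|G\Delta\|_F^2}m,\qquad T(\Delta)=(R-\widehat R)(f_M)-(R-\widehat R)(f_{M_0}).
$$

Let $S=m\sup_\Delta[T(\Delta)-Q(\Delta)/2]$ and $\widehat\Delta=\widehat M-M_0$. First-order optimality of $M_0$ and optimality of $\widehat M$ give

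$$Q(\widehat\Delta)\le J(\widehat M)-J(M_0)\le T(\widehat\Delta).$$

Therefore $T(\widehat\Delta)\le S/m+T(\widehat\Delta)/2$, and

$$
J(\widehat M)-J(M_0)\le T(\widehat\Delta)\le2S/m. \tag{9}
$$

Define $\psi_a(u)=\frac34u^2+2u(f_{M_0}(x_a)-y_a)$. It is $7$-Lipschitz on $[-2,2]$, which contains every $g_{\Delta,a}$. Let primes refer to an independent copy of the sample. Expanding the squares gives

$$
m\big[T(\Delta)-\tfrac12Q(\Delta)\big]=\mathbb E'\Big[\sum_a\big(\psi'_a(g'_{\Delta,a})-\psi_a(g_{\Delta,a})\big)-\tfrac14\nu'(\Delta)^2-\tfrac14\nu(\Delta)^2\Big].
$$

Exchanging the $a$-th observations of the two samples preserves $\nu^2+\nu'^2$, so we may insert signs $\sigma_a$ in the sum. Jensen's inequality, the Cauchy–Schwarz inequality, (T2) and Proposition 3 now give

$$
\mathbb Ee^{cS/2}\le\mathbb E\exp\Big(c\sup_\Delta\Big[\sum_a\sigma_a\psi_a(g_{\Delta,a})-\tfrac14\nu(\Delta)^2\Big]\Big)\le\mathbb Ee^{cF(7\sigma)}\le e^{CD},
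$$

with $D=\max(1,m\varepsilon_m)$. Thus $\mathbb ES\le CD$. Also, $S\le C(D+\log\frac2\delta)$ with probability at least $1-\delta/2$.

The variable $(R-\widehat R)(f_{M_0})$ has mean zero. By Hoeffding's inequality, it is at most $4\sqrt{\log(2/\delta)/(2m)}$ with probability at least $1-\delta/2$. All three claims follow from (9). ■

To compare with (1), consider the relaxation (4) with predictions and labels bounded by $B$. Apply Theorem 1 and Proposition 1(a) to $\Lambda/B$ and $y/B$. The complexity term becomes at most

$$
C\min\Big\{\frac{B\tau\kappa}{\sqrt m},\ B^{4/3}\Big(\frac{\tau\kappa\sqrt{n_{\max}}}m\Big)^{2/3},\ \frac{B^2NL}m\Big\}.
$$

For general row features, Proposition 1(a) gives $(\tau\kappa\sqrt{\max(p,L)}/m)^{2/3}$. This is the $4/3$ power of the term of Ledent et al. (2021), without the logarithms. For the original program (3), the term has order $\varepsilon_m^X+\min\{\rho,\varphi_m(\tau,N)\}$.

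### Unbounded Predictions

We next solve (2) over the whole ball and clip only the final predictions. This requires passing from the empirical norm to a truncated population norm. Let $\phi(u)=\min(u^2,1)$. For a vector $v$, let $v_I$ denote its restriction to the coordinates in $I$.

**Proposition 4** *Let $D\ge1$, and let $V\subseteq\mathbb R^{3q}$ be a subspace of dimension at most $D$. Partition $[3q]$ uniformly at random into sets $I_1,I_2,I_3$ of size $q$. With probability at least $1-2e^{-D}$, every $v\in V$ with $\|v_{I_1\cup I_2}\|^2\le D$ satisfies $\sum_{a\in I_3}\phi(v_a)<68D$.*

*Proof:* Define the leverage scores

$$h(a,I)=\sup\{v_a^2:v\in V,\ \|v_{I\cup\{a\}}\|\le1\}\in[0,1].$$

They are nonincreasing in $I$. For $a\in I$ they are the diagonal entries of the projection onto $\{v_I:v\in V\}$, so $\sum_{a\in I}h(a,I)\le D$.

Order the indices randomly as $a_1,a_2,\dots$, and let $J_k=\{a_1,\dots,a_k\}$ and $I_1=J_q$. Let $E_k$ be the event $\sum_{a\notin J_k}h(a,J_k)\ge12D$, and let $b_k=\Pr(E_k)$. Then $E_{k+1}\subseteq E_k$. Conditioning on $J_k$ for the first inequality below, and on $J_{k+1}$ for the second, gives

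$$
\frac{4D}q\,b_k\le\mathbb E\big[h(a_{k+1},J_{k+1})\mathbb 1_{E_k}\big]\le\frac D{k+1}b_{k+1}+(b_k-b_{k+1}).
$$

Hence $b_{k+1}\le(1-2D/q)b_k\le e^{-2D/q}b_k$ for $q/2<k+1\le q$. It follows that $b_q\le e^{-D}$.

Fix $I_1$ such that $E_q$ fails. Call $a\notin I_1$ exceptional if $h(a,I_1)>1/2$. There are at most $24D$ exceptional indices, and we put $z_a=0$ for them. For any other $a\notin I_1$, we have $v_a^2\le2h(a,I_1)\|v_{I_1}\|^2$ on $V$. So for these indices $v_a=\langle z_a,v_{I_1}\rangle$, with vectors $z_a$ that satisfy $\sum_a\|z_a\|^2\le24D$.

Write $\phi_a(\theta)=\phi(\langle z_a,\theta\rangle)$, and define

$$
\Theta=\Big\{\theta:\|\theta\|^2\le D,\ \sum_{a\notin I_1}\phi_a(\theta)\le44D\Big\},\qquad \mathcal Z=\sup_{\theta\in\Theta}\Big[\sum_{a\in I_3}\phi_a(\theta)-\sum_{a\in I_2}\phi_a(\theta)\Big].
$$

Suppose that $v$ violates the proposition. Then $\theta=v_{I_1}$ has $\sum_{I_3}\phi_a(\theta)\ge44D$ and $\sum_{I_2}\phi_a(\theta)\le D$. Shrink $\theta$ until the sum over $I_2\cup I_3$ equals $44D$. This shows that $\mathcal Z\ge42D$.

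Generate $(I_2,I_3)$ by pairing the remaining indices at random and splitting each pair by a fair sign. Given the pairs, $\mathcal Z$ is the supremum of a Rademacher process. Its coefficient vectors have squared norm at most $44D$, because $0\le\phi\le1$. Since $\phi$ is $2$-Lipschitz, applying (T2) to each side of the pairs bounds its mean by $4\sqrt D\sqrt{24D}<20D$. By (T4),

$$\Pr(\mathcal Z\ge42D)\le e^{-(22D)^2/(352D)}\le e^{-D}. \qquad ■$$

**Proposition 5** *Let $D\ge\max(1,m\varepsilon_m)$. With probability at least $1-e^{-D}$ over the sample, every $\Delta\in\mathcal B_{2\tau}$ with $\nu(\Delta)^2\le D$ satisfies $\mathbb E_x\phi(f_\Delta(x))\le CD/m$.*

*Proof:* We may assume $m\ge8$, so that $q=\lfloor m/3\rfloor\ge m/4$. Let

$$\mathcal K=\{\Delta\in\mathcal B_{2\tau}:\|G\Delta\|_F^2\le D\}.$$

Use only the first $3q$ cells, and split them by an independent random partition $I_1,I_2,I_3$ into equal parts.

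Condition on the cells. By Proposition 2,

$$\mathbb E\sup_{\Delta\in\mathcal K}\langle\xi,(I-\Pi)g_\Delta\rangle\le25D.$$

By (T3), these vectors $(I-\Pi)g_\Delta$ have a $\sqrt D$-net of size at most $e^{C_1D}$. Adjoin one net point at a time to the range of $\Pi$. This gives at most $e^{C_1D}$ subspaces of dimension at most $5D$. Every $g_\Delta$ with $\Delta\in\mathcal K$ is within $\sqrt D$ of a vector $v$ in one of them.

Apply Proposition 4 to each subspace, with $D'=(C_1+5)D$ in place of $D$. If $\|(g_\Delta)_{I_1\cup I_2}\|^2\le D$, then $\|v_{I_1\cup I_2}\|^2\le4D\le D'$. We also have $\phi(u+u')\le2\phi(u)+2u'^2$. So, except with probability $2e^{-5D}$, every $\Delta\in\mathcal K$ satisfies

$$
\|(g_\Delta)_{I_1\cup I_2}\|^2\le D\quad\Longrightarrow\quad\sum_{a\in I_3}\phi(g_{\Delta,a})<t:=136D'+2D. \tag{10}
$$

Now condition instead on the partition and on the cells in $I_1\cup I_2$. Suppose that some $\Delta\in\mathcal K$ satisfies the premise of (10) and has $q\,\mathbb E_x\phi(f_\Delta(x))\ge2t$. For one such $\Delta$, the sum over $I_3$ has mean at least $2t\ge8$ and variance at most its mean. By Chebyshev's inequality, (10) then fails with conditional probability at least $1/2$. Such a $\Delta$ therefore exists with probability at most $4e^{-5D}\le e^{-D}$. Finally, $2t/q\le CD/m$. ■

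**Theorem 2** *Let $\widehat M$ solve (2), and let $\bar f$ be $\hat f$ clipped to $[-1,1]$. For every $P$ and every $M^*\in\mathcal C_P$, with probability at least $1-\delta$,*

$$
R(\bar f)-R(\mu)=\|\bar f-\mu\|_P^2\le C\Big(\|f_{M^*}-\mu\|_P^2+\frac{\|GM^*\|_F^2}m+\varepsilon_m+\frac{\log\frac2\delta}m\Big).
$$

*Proof:* Put $\Delta=\widehat M-M^*$, $\zeta_a=2(y_a-\mu(x_a))$ and $u_a=\mu(x_a)-f_{M^*}(x_a)$. Optimality of $\widehat M$ gives

$$\|g_\Delta\|^2+\|G\widehat M\|_F^2\le\langle\zeta+2u,g_\Delta\rangle+\|GM^*\|_F^2.$$

We use $2\langle u,g_\Delta\rangle\le\frac12\|g_\Delta\|^2+2\|u\|^2$ and $\frac12\|G\Delta\|_F^2\le\|G\widehat M\|_F^2+\|GM^*\|_F^2$. Together with the definition of $F$, these give

$$\nu(\Delta)^2\le4F(\zeta)+8\|u\|^2+8\|GM^*\|_F^2.$$

Let $D$ be a large constant times $m$ times the bracket in the theorem. Apply Proposition 3 conditionally on the cells, with parameter $\max(1,m\varepsilon_m)$, and apply Bernstein's inequality to $\|u\|^2$. This shows that $\nu(\Delta)^2\le D$ with probability at least $1-\delta/2$.

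Proposition 5 then gives $\mathbb E_x\phi(f_\Delta(x))\le CD/m$, except with further probability $e^{-D}\le\delta/2$. Since $|f_{M^*}|\le1$ almost surely, we have $(\bar f-f_{M^*})^2\le4\phi(f_\Delta)$. The triangle inequality completes the proof. ■

### Lower Bounds

**Theorem 3** *Fix any $\Lambda$, $G$, $\tau$ and $m$.*

*(a) If $1/m\le\epsilon\le\varepsilon_m$, there is a distribution $P$ under which every minimizer of $\widehat J$, over $\mathcal C_P$ or over $\mathcal B_\tau$, satisfies*
$$\mathbb E[R(\hat f)-\widehat R(\hat f)]\ge\epsilon/140.$$

*(b) If $1/m\le\epsilon\le\varepsilon_m$, then for every estimator $\tilde f$ there is a distribution $P$ with*
$$\mathbb E\|\tilde f-\mu\|_P^2\ge\epsilon/256.$$
*Under this distribution, $\mu=f_{M^*}$ almost surely for some $M^*\in\mathcal B_\tau$ with $\|GM^*\|_F^2\le m\epsilon$.*

*(c) If $0<\epsilon\le\min(1,\alpha_{kl})$ and $m\le\epsilon kl/70$, then for every rule selecting a minimizer, the expected gap in (a) is at least $\epsilon/10$ for some $P$ whose labels are the entries of a fixed sign matrix.*

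*Proof:* In (a) and (b), let $(k,l)$ attain (5), so that $kl\ge m\epsilon$. In all three parts, $K=K(s_{kl})$ satisfies $\omega_k(K)\ge\epsilon$.

*Selecting rows.* We claim that there is a set $S\subseteq[n]$ with

$$k/7\le|S|\le k,\qquad K_{SS}\succeq\tfrac\epsilon4I.$$

If $k<4$, take one index with $K_{ii}\ge\epsilon$. Otherwise write $K=FF^\top$ and fix $0<\epsilon'<\epsilon$. Choose a rational $\pi$ for which the eigenvalues $\lambda_t$ of $F^\top\operatorname{diag}(\pi)F$ satisfy $\sum_{t\ge k}\lambda_t\ge\epsilon'$.

Repeat the rows of $F$ in the proportions $\pi$. Then multiply on the right by a contraction that replaces each $\lambda_t$ by $\min(\lambda_t,\epsilon'/k)$. The new eigenvalues sum to at least $\epsilon'$: use the first $k$ of them if $\lambda_k\ge\epsilon'/k$, and those with $t\ge k$ otherwise.

By (T5), there are $\lfloor k/4\rfloor$ rows, necessarily distinct, whose Gram matrix is at least $\frac{\epsilon'}4I$. Undoing the contraction only increases this Gram matrix. There are finitely many subsets, so letting $\epsilon'\to\epsilon$ proves the claim.

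*Interpolating on a block.* Let $A=G^\top G+s_{kl}I$ and $T=A^{-1}\Lambda_S^\top K_{SS}^{-1}$. Then $\Lambda_ST=I$ and $T^\top AT=K_{SS}^{-1}\preceq\frac4\epsilon I$.

Let $E\in\mathbb R^{S\times L}$ be supported on $q$ cells of $S\times[l]$, with entries of magnitude at most $u\le\sqrt\epsilon/2$. The matrix $M=TE$ has rank at most $\min(k,l)$, and $f_M$ agrees with $E$ on the block. Moreover,

$$
\|GM\|_F^2+s_{kl}\|M\|_F^2\le\frac{4qu^2}\epsilon\le kl. \tag{11}
$$

Thus $\|M\|_{tr}^2\le\min(k,l)\,kl/s_{kl}=\tau^2$. So $M\in\mathcal C_P$ whenever $P$ is supported on the block.

For (a) and (b), let $x$ be uniform on $q=\lceil m\epsilon/7\rceil$ cells of the block. Since $m\epsilon\ge1$, we have $q\le m\epsilon\le m$.

(a) Let $y$ be an independent fair sign. Then $R(f)\ge1$ for every $f$. Let $t_x$ be the sum of the labels observed at cell $x$, and take $E_x=u\operatorname{sign}(t_x)$. By (11),

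$$\widehat R(\hat f)\le\widehat J(TE)\le1-\frac{2u}m\sum_x|t_x|+5u^2.$$

We have $\mathbb Et_x^2=m/q\ge1$ and $\mathbb Et_x^4\le4(m/q)^2$. Hölder's inequality gives $\mathbb E|t_x|\ge\frac12\sqrt{m/q}$. The expected gap is therefore at least $u\sqrt{\epsilon/7}-5u^2$. Take $u=\frac1{10}\sqrt{\epsilon/7}$.

(b) Put $u=\sqrt\epsilon/8$. For each pattern $E\in\{\pm u\}^q$, let $y\in\{\pm1\}$ have conditional mean $E_x$. By (11), $M^*=TE$ meets the stated conditions.

Changing one sign of $E$ changes the law of the sample by Kullback–Leibler divergence

$$\frac mq\,u\log\frac{1+u}{1-u}\le\frac7\epsilon\cdot\frac{2u^2}{1-u}\le\frac14.$$

By Pinsker's inequality, the total variation distance is less than $1/2$. As in Assouad's method, choose the pattern uniformly at random. Any estimator then gets each sign wrong with probability at least $1/4$. Its average risk is at least $u^2/4=\epsilon/256$.

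(c) Let $x$ be uniform on the whole block, and fill the block once with independent fair signs $Y_x$. Take $E_x=uY_x$ on the observed cells and zero elsewhere, with $u=\epsilon/5$. By (11),

$$\widehat R(\hat f)\le(1-u)^2+4u^2/\epsilon\le1-\epsilon/5.$$

On average over $Y$, each unobserved cell has loss at least $1$. Hence $\mathbb ER(\hat f)\ge1-7m/(kl)\ge1-\epsilon/10$. Some fixed $Y$ attains at least the average gap. ■

When $\varepsilon_m\ge1/m$, Theorems 1 and 3(a) show that the minimizer over $\mathcal C_P$ satisfies

$$\sup_P\mathbb E\big[R(\hat f)-\widehat R(\hat f)\big]\asymp\varepsilon_m .$$

For co-embedding, the condition $\varepsilon_m\ge1/m$ holds as soon as $m\tau^2\ge N$. Indeed, $\omega_1(\Psi)\ge1/N$, so taking $k=l=1$ gives $\varepsilon_m^X\ge1/m$.

### Sample Complexity with Predictive Side Information

Let $\mathcal P(\tau,\eta)$ consist of all distributions whose regression function $\mu$ agrees almost surely with a matrix $Z$ such that, for some $W$,

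$$\left\|\begin{bmatrix}W\\Z\end{bmatrix}\right\|_{tr}\le\tau,\qquad\|H(XW-Z)\|_F\le\eta.$$

The parameter $\eta$ measures what the features fail to predict.

**Corollary 1** *For every centered $X$, every $\eta>0$ and $m\tau^2\ge N$,*

$$
\inf_{\tilde f}\sup_{P\in\mathcal P(\tau,\eta)}\mathbb E\|\tilde f-\mu\|_P^2\ \asymp\ \mathcal E_m:=\varepsilon_m^X+\min\Big\{\frac\eta{\sqrt m},\ \varphi_m(\tau,N)\Big\}.
$$

*The clipped co-embedding solution with $\rho=\eta^2/(m\mathcal E_m)$ attains this rate.*

*Proof:* With this $\rho$, the true parameter has $\|GM^*\|_F^2/m\le\mathcal E_m$. If $\eta/\sqrt m\le\varphi_m(\tau,N)$, then $\rho\le\mathcal E_m$. Otherwise $\varphi_m(\tau,N)\le\mathcal E_m$. In both cases Proposition 1(b) gives $\varepsilon_m\le2\mathcal E_m$. Since $\mathcal E_m\ge1/m$, integrating the tail bound in Theorem 2 proves the upper bound.

The class $\mathcal P(\tau,\eta)$ does not depend on $\rho$, so we may apply Theorem 3(b) with two different values of it:

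- First take $\rho=\eta^2/m$ and $\epsilon=\varepsilon_m^X$.
- Then take $\rho=\eta/\sqrt m$ and $\epsilon=\frac18\min\{\rho,\varphi_m(\tau,N)\}$. If this $\epsilon$ is less than $1/m$, the first choice already suffices.

For each choice, Proposition 1(b) gives $\epsilon\le\varepsilon_m$. The hard instances have $\|H(XW-Z)\|_F^2\le\rho m\epsilon\le\eta^2$, so they lie in $\mathcal P(\tau,\eta)$. ■

For example, let $N=L$, $1\le d<N$ and $\tau=2N\sqrt r$ with $r\ge1$. Suppose that $X^\top X\succeq I_d$ and $\max_i\Psi_{ii}=O(d/N)$. Taking $W=(X^\top X)^{-1}X^\top Z$ shows that the class includes every rank-$r$ target with entries in $[-1,1]$ whose regression residual has Frobenius norm at most $\eta$.

Here $\omega_k(\Psi)=O(d/N)$ for all $k$, and it vanishes for $k>d+1$. Uniform $\pi$ gives $\omega_k(\Psi)\ge d/(4N)$ for $k\le\lceil(d+1)/2\rceil$. By (6), $\varepsilon_m^X\asymp\varphi_m(\sqrt{Nrd},d)$. So for $\epsilon$ below a small constant, the number of samples necessary and sufficient for excess risk $\epsilon$ over the class has order

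$$
\min\Big\{\frac{N\sqrt{rd}}{\epsilon^{3/2}},\ \frac{Nd}\epsilon\Big\}+\min\Big\{\frac{\eta^2}{\epsilon^2},\ \frac{N^{3/2}\sqrt r}{\epsilon^{3/2}},\ \frac{N^2}\epsilon\Big\}.
$$

By comparison, (1) requires at least order $N^2r\log N/\epsilon^2$ samples. The bound of Shamir and Shalev-Shwartz (2014) requires order $N^{3/2}\sqrt r/\epsilon^2$.

Guo (2017) suggested that predictive features can lower the sample complexity to $O(N\log N)$. For fixed $r$, $d$ and $\epsilon$, this holds over the class above if and only if $\eta^2=O(N\log N)$.

## Conclusion

The rate function (5) gives, up to universal constants, the worst-case expected generalization gap of convex co-embedding for every feature matrix. It also determines the minimax excess risk, which the clipped solution attains when $\tau$ and $\rho$ are tuned to the class. The upper bounds hold for both fixed and noisy labels. The lower bounds that match at every accuracy use noisy $\pm1$ labels. For a fixed sign matrix, Theorem 3(c) matches the upper bound only at constant accuracy, and the exact dependence on the accuracy in that case is not determined here.
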